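\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cross}{\textnormal{\textsc{Cross}}}
\newcommand{\Coarse}{\textnormal{\textsc{Coarse}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Adaptive Compressive Covariance Estimation\\ with Near-Optimal Sample Complexity for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

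\begin{document}
\maketitle

\begin{abstract}
We study covariance estimation from compressed samples. In each round a fresh vector $x_t\sim\cN(0,\Sigma)$ is drawn in $\R^d$, and the learner sees only $m$ linear measurements of it, which it may choose using the earlier rounds. The goal is to estimate $\Sigma$ to accuracy $\eps$ in operator norm. Azizyan, Krishnamurthy and Singh (2018) found the worst-case rate for uniformly random measurements. We determine the sample complexity for adaptive measurements under any bounds $\lambda_1\ge\dots\ge\lambda_d$ on the eigenvalues. It is
\[
 \sum_{j=1}^d\Big(s\lambda_j\lceil j/m\rceil+\frac dm\min\{s\lambda_j,\lceil j/m\rceil\}\Big),
 \qquad s=\frac1{\eps^2}\max_{i:\lambda_i\ge\eps}\lambda_i\lceil i/m\rceil ,
\]
up to polylogarithmic factors, a constant factor in the accuracy, and an additive $O(d)$ that can be dropped when $m$ is polylogarithmic. Thus adaptivity gains nothing on a flat spectrum, but can save a factor of nearly $d$ on decaying ones. A single polynomial-time algorithm attains the upper bound without knowing the spectrum. For the lower bound, we hide a low-rank source of noise and use Fisher information to limit the number of directions in which a learner can cancel it.
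\end{abstract}

\tableofcontents

\section{Introduction}

The sample covariance of Gaussian vectors is within $\eps\le\|\Sigma\|$ of $\Sigma$ in operator norm once the sample size is of order $\|\Sigma\|\tr(\Sigma)/\eps^2$ \cite{KL17}. This formula says exactly how spectral decay makes estimation easier. We ask what replaces it when each sample can be read only through a few linear measurements, as in a sensor array with fewer receivers than sensors. Such a device can often be retuned between samples, so we let the learner choose its measurements adaptively.

\paragraph{Compressive covariance game.}
In round $t=1,\dots,n$, the learner chooses $A_t\in\R^{d\times m}$ and observes $A_t^\top x_t$, where $x_t\sim\cN(0,\Sigma)$ is a fresh sample. At the end it outputs $\widehat\Sigma$. Given a \emph{profile} $\lambda_1\ge\dots\ge\lambda_d\ge0$, we want the smallest $n$ for which $\|\widehat\Sigma-\Sigma\|\le\eps$ can be guaranteed with probability $2/3$ on the class
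\[
 \cC(\lambda):=\{\Sigma\succeq0:\ \lambda_j(\Sigma)\le\lambda_j\text{ for all }j\}.
\]
The class puts no restriction on the eigenvectors.

\paragraph{Connections to PCA and quantum tomography.}
An operator-norm guarantee gives approximate principal subspaces of all dimensions at once, so the problem is a basic step in PCA from partial observations \cite{GRES16,AKS18}. It also resembles single-copy quantum tomography, where adaptivity does not help in trace distance but does help in infidelity \cite{CHLLS23,FO24}. In both problems, the noise in a measurement depends on the unknown matrix. A learner who knows that matrix roughly can therefore choose less noisy measurements.

\paragraph{Prior work and challenges.}
Azizyan, Krishnamurthy and Singh \cite{AKS18} studied independent, uniformly random projections. For that design, they showed that the sample complexity on $\{\|\Sigma\|\le1\}$ is $d^3/(m^2\eps^2)$ up to logarithms, and they gave better upper bounds for low-rank $\Sigma$. Recovery of structured covariances from random quadratic sketches was studied in \cite{CCG15}. These results leave open how much can be gained by choosing the measurements.

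The adaptive results we know of concern special cases. Saad-Falcon, Ancelin and Romberg \cite{SAR25} give upper and lower bounds for estimating the leading eigenvector from two measurements per sample, over a class specified by the two largest eigenvalues. In their work on bandit PCA, Blanchard, Ostrovskii and Saha \cite{BOS26} consider a closely related oracle with exponentially distributed answers. They prove that $\Omega(p^2d)$ queries are needed to locate a $p$-dimensional spike above an isotropic background of at least comparable trace. To our knowledge, no characterization for general spectra was known, even for $m=1$.

The main difficulty comes from the small eigenvalues. Those below $\eps$ need not be estimated, but they add noise to the measurements. The learner can accept this noise, or it can spend samples locating the corresponding eigenspace and then measure around it. An algorithm must make this choice at every scale. A lower bound must also exclude intermediate strategies. Without an isotropic background, some directions are almost noiseless, and the Fisher information of one measurement is unbounded.

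\paragraph{Our contributions.}
For a profile $\lambda$ and $0<\eps\le\lambda_1$, define
\begin{gather}
 \omega_j:=\lceil j/m\rceil,\qquad k:=\max\{i:\lambda_i\ge\eps\},\qquad s:=\eps^{-2}\max_{i\le k}\omega_i\lambda_i,\notag\\
 N_1:=s\sum_{j=1}^d\omega_j\lambda_j,\qquad N_2:=\frac dm\sum_{j=1}^d\min\{\omega_j,s\lambda_j\},\qquad N:=N_1+N_2.\label{eq:N}
\end{gather}
Informally, $N_1$ is the cost of estimation when the eigenspaces are roughly known, and $N_2$ is the cost of not knowing them. The $j$th eigendirection is either located, at cost $\omega_jd/m$, or left as noise, at cost $s\lambda_jd/m$.

\begin{theorem}\label{thm:ub}
There are a universal constant $C$ and a polynomial-time adaptive algorithm, which takes only $(d,m,n)$ as input, with the following guarantee. For every profile $\lambda$, every $\eps\in(0,\lambda_1]$ such that $n\ge N\log^C(10dn)$, and every $\Sigma\in\cC(\lambda)$, its output satisfies $\|\widehat\Sigma-\Sigma\|\le C\eps$ with probability at least $9/10$.
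\end{theorem}

\begin{theorem}\label{thm:lb}
There are universal constants $c_0,c>0$ such that the following holds for every profile $\lambda$ and every $\eps\in(0,\lambda_1]$. Suppose that an adaptive algorithm uses $n$ samples and achieves $\|\widehat\Sigma-\Sigma\|\le c_0\eps$ with probability at least $2/3$ for each $\Sigma\in\cC(\lambda)$. Then
\[
 n\log(ed)\ge cN_1,\qquad n\log(ed)+d\ge cN_2,\qquad n\ge ckd/m .
\]
\end{theorem}

The bounds match up to logarithms whenever $N$ exceeds a large constant times $d$. They also match, with no condition on $N$, if $m/k$ is at most polylogarithmic (by the third inequality) or if $d/m$ is (since $N_2\le N_1d/m$). In particular they match for every spectrum when $m=1$. In the remaining cases we do not know how to remove the additive $d$. The constant factors in the accuracy are kept explicit because $N$ can jump when $\eps$ crosses an eigenvalue of high multiplicity.

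For $m=d$, the quantity $N$ is of order $\lambda_1\sum_j\lambda_j/\eps^2$, which is the classical formula. For $\lambda\equiv1$, it is of order $d^3/(m^2\eps^2)$, so adaptivity cannot improve the worst-case rate of \cite{AKS18}. On other spectra it can. We show this with a lower bound that covers all non-adaptive designs.

\begin{proposition}\label{prop:na}
If the algorithm in Theorem~\ref{thm:lb} is non-adaptive, then $n\ge cd(j\lambda_j)^2/(m\eps)^2$ for every $j$ with $10m\le j\le d$.
\end{proposition}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Profile} & \textbf{Non-adaptive} & \textbf{Adaptive}\\
\midrule
Flat: $\lambda_j=1$ & $d^3/\eps^2$ & $d^3/\eps^2$\\
Rank $r\ge10$: $\lambda_j=\mathbf 1[j\le r]$ & $dr^2/\eps^2$ & $dr^2+r^3/\eps^2$\\
Spike: $(1,\mu,\dots,\mu)$ with $1/d\le\mu\ll\eps$ & $d^3\mu^2/\eps^2$ & $d^2\mu/\eps^2$\\
Power law: $\lambda_j=j^{-a}$ with fixed $a\ge2$ & $d/\eps^2$ & $d\eps^{-4/(a+1)}+1/\eps^2$\\
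\bottomrule
\end{tabular}
\caption{Sample complexity for $m=1$, $d\ge10$ and $\eps$ below a small constant, up to logarithms. The non-adaptive column follows from Proposition~\ref{prop:na} and from Lemma~\ref{lem:cross} with $u=v=x$. The adaptive column follows from Theorems~\ref{thm:ub} and~\ref{thm:lb}.}
\label{tab}
\end{table}

Table~\ref{tab} gives examples. The proofs have three main components.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Partial preconditioning.} We learn $\Sigma+\gamma I$ up to a factor of two, halving $\gamma$ until locating further directions would cost more than it saves. Recursive preconditioning is known from spectral sparsification \cite{KLMMS14} and private estimation \cite{KLSU19}. Each of our steps uses a gap-free variant of the noisy power method \cite{HP14,BDWY16}.
\item \textbf{Layered block estimation.} We group the eigenvectors of the preconditioner into dyadic layers and estimate the blocks of $\Sigma$ separately. Spectral layering is used in adaptive tomography \cite{CHLLS23,FO24}. Its combination with isotropic exploration inside layers, to reduce the variance of off-diagonal blocks, appears in \cite{BOS26}. Here we also balance the traces of the two layers in each block, and we skip the blocks that join two small layers.
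\item \textbf{Counting quiet directions.} In the lower bound, a referee discloses the hidden matrices along every unusually quiet direction that the learner finds. A growing subspace of discovered directions is also maintained by the adversary of \cite{BOS26}. Our referee makes its decisions smoothly at random, so one Fisher information budget controls both the number of discoveries and the final error. For earlier uses of Fisher information and log-Sobolev inequalities in lower bounds, see \cite{BHO20,ALPC19}.
\end{enumerate}

\section{Problem statement}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector onto a subspace $E$. Eigenvalues are listed in nonincreasing order. A Gaussian matrix has i.i.d.\ $\cN(0,1)$ entries. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. We put $L:=\log(10dn)\ge2$.

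\paragraph{General protocol.}
Fix $1\le m\le d$. The samples $x_1,\dots,x_n$ are i.i.d.\ $\cN(0,\Sigma)$. In round $t$:
\begin{enumerate}[label=(\arabic*)]
\item the learner chooses $A_t\in\R^{d\times m}$ as a measurable function of its random seed and its earlier observations;
\item it observes $A_t^\top x_t$, and never has access to $x_t$ again.
\end{enumerate}
The scale of $A_t$ is irrelevant, since the observation is equivalent to the projection of $x_t$ onto $\range(A_t)$. A learner is \emph{non-adaptive} if the $A_t$ depend only on its seed. Running time counts operations on real numbers, with eigendecomposition as a primitive.

\section{Near-optimal algorithm for compressive covariance estimation}\label{sec:ub}

\subsection{Algorithm construction}

The algorithm uses at most $L^{C_1}$ \emph{batches}, for a universal constant $C_1$. Each batch consists of $n_0:=\lfloor n/L^{C_1}\rfloor$ fresh samples. Below, $x$ denotes a generic sample.

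\paragraph{Estimating a cross-covariance.}
Let $u\in\R^p$ and $v\in\R^q$ be known linear images of $x$, and let $t_u,t_v>0$ be intended as upper bounds on $\E\|u\|^2$ and $\E\|v\|^2$. The routine $\Cross(u,v;t_u,t_v)$ uses one batch. For each sample it draws a Gaussian matrix $\Omega\in\R^{(p+q)\times m}$, measures $y$, and computes $\hat u,\hat v$ as follows:
\[
 y:=\Omega^\top\begin{pmatrix}u/\sqrt{t_u}\\ v/\sqrt{t_v}\end{pmatrix}\in\R^m,
 \qquad
 \begin{pmatrix}\hat u/\sqrt{t_u}\\ \hat v/\sqrt{t_v}\end{pmatrix}:=\frac1m\Omega y .
\]
It returns the batch average of $\frac m{m+1}\hat u\hat v^\top$. This is a back-projection estimator in the style of \cite{AKS18}, applied to a rescaled pair.

\paragraph{Estimating a whitened covariance to constant accuracy.}
Let $z\in\R^d$ be a known linear image of $x$. The routine $\Coarse(z;r,\tau)$ takes a rank parameter $r$ and a trace bound $\tau$. If $\tau\le m$, it returns the symmetric part of $\Cross(z,z;\tau,\tau)$. Otherwise it proceeds as follows, with $R:=\lceil128L\rceil$.
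\begin{enumerate}
\item Draw a Gaussian matrix $G\in\R^{d\times Rr}$ and set $E_0:=\range(G)$.
\item For $l=0,\dots,R$, let the columns of $Q_l$ be an orthonormal basis of $E_l$, and set
\[
 Y_l:=\Cross(z,Q_l^\top z;\tau,\dim E_l),\qquad E_{l+1}:=E_0+\range(Y_l).
\]
\item Return the symmetric part of $Y_RQ_R^\top$.
\end{enumerate}

\paragraph{Scale and parameter grid.}
The first batch is used to average $\langle w,x\rangle^2$, with a fresh $w\sim\cN(0,I)$ for each sample. Let $\gamma_0$ be $128$ times this average. If $\gamma_0=0$, we output $0$. Otherwise we build one candidate estimate for every tuple $(k_0,K_0,\tau,\gamma)$ such that $k_0$, $K_0$, $\tau$ and $\gamma_0/\gamma$ belong to $\{1,2,4,\dots\}$ and
\[
 k_0\le K_0\le d,\qquad \tau\le2d,\qquad \gamma_0/\gamma\le3dn .
\]
There are $O(L^4)$ tuples. The next two steps build the candidate for one tuple.

\paragraph{Partial preconditioning.}
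Let $\gamma_i:=2^{-i}\gamma_0$ and $M_0:=2\gamma_0I$. For $i=0,1,\dots$, as long as $\gamma_i>\gamma$, set
\begin{equation}\label{eq:update}
 \widehat B_i:=\Coarse(M_i^{-1/2}x;2K_0,\tau),\qquad
 M_{i+1}:=M_i^{1/2}\big(\widehat B_i+\tfrac18I\big)M_i^{1/2}+\gamma_{i+1}I .
\end{equation}
Call the last matrix $M$. If some $M_i$ is not positive definite, the candidate is $0$.

\paragraph{Layered block estimation.}
Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$, and work in its eigenbasis. For $j=1,2,4,\dots,K_0$, layer $j$ consists of the coordinates in $[j,2j)$ and has trace bound $t_j:=j\mu_j$. The remaining coordinates, if any, form layer $\infty$, with $t_\infty:=3\gamma\tau$. Let $x^{(j)}$ be the restriction of $x$ to layer $j$.

For all layers $i\le k_0$ and $j\ge i$, including $j=\infty$, block $(i,j)$ of the candidate is
\[
 \Cross(x^{(i)},x^{(j)};t_i,t_j).
\]
Diagonal blocks are symmetrized, and block $(j,i)$ is the transpose of block $(i,j)$. All other blocks are zero.

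\paragraph{Selecting a candidate.}
We add the zero matrix to the candidates and apply the minimum-distance method \cite{DL01}. For each pair of candidates $S,S'$, take a unit vector $w$ with $|w^\top(S-S')w|=\|S-S'\|$, and let $\hat v_w$ be the average of $\langle w,x\rangle^2$ over one batch. The output is a candidate $S$ that minimizes $\max_w|w^\top Sw-\hat v_w|$, where $w$ ranges over all these vectors.

The whole algorithm uses $O(L^8)$ batches, which fixes $C_1$. Running the tuples in parallel takes $O(L^2)$ rounds of adaptivity.

\subsection{Proof sketch of Theorem~\ref{thm:ub}}

We state the intermediate results here and prove them in Appendix~\ref{app:ub}.

\paragraph{Step 1: Error of one block.}
Compression acts like isotropic noise of variance $t_u/m$ on $u$ and $t_v/m$ on $v$. Because of the rescaling, neither vector inherits the noise level of the other.

\begin{lemma}\label{lem:cross}
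Suppose that $p,q\le d$, $\E\|u\|^2\le t_u$ and $\E\|v\|^2\le t_v$. Fix an orthogonal projector $P$ on $\R^p$ and put
\begin{align*}
 \sigma_u^2&:=\|\Cov(u)\|+t_u/m, & \rho_u^2&:=\E\|Pu\|^2+t_u\rank(P)/m,\\
 \sigma_v^2&:=\|\Cov(v)\|+t_v/m, & \rho_v^2&:=\E\|v\|^2+t_vq/m .
\end{align*}
Then
\[
 \E\big\|P\big(\Cross(u,v;t_u,t_v)-\E[uv^\top]\big)\big\|
 \lesssim L^4\Big(\frac{\sigma_u\rho_v+\sigma_v\rho_u}{\sqrt{n_0}}+\frac{\rho_u\rho_v}{n_0}\Big).
\]
\end{lemma}

\paragraph{Step 2: Cost of preconditioning.}
For $\tau>m$, estimating a whitened covariance with a single call to $\Cross$ would cost about $\tau^2d/m^2$ samples. The iteration in $\Coarse$ replaces one factor $\tau/m$ by $\omega_r$.

\begin{lemma}\label{lem:coarse}
Let $1\le r\le2d$. Suppose that $B:=\Cov(z)$ satisfies $\|B\|\le1$ and $\tr B\le\tau$, and has at most $r$ eigenvalues larger than $1/32$. If $n_0\ge\omega_r\tau d/m$, then
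\[
 \Pr\big[\|\Coarse(z;r,\tau)-B\|>\tfrac18\big]\le2e^{-4L}+L^{O(1)}\sqrt{\frac{\omega_r\tau d}{mn_0}} .
\]
\end{lemma}

\paragraph{Step 3: One tuple succeeds.}
Let $K:=\max\{j:\omega_j\le s\lambda_j\}$. This is the last index at which locating a direction is the cheaper option in \eqref{eq:N}. Call a tuple \emph{admissible} if
\[
 \frac k2<k_0\le k,\qquad \frac K2<K_0\le K,\qquad \frac{64\omega_K}s\le\gamma<\frac{128\omega_K}s,\qquad \bar\tau\le\tau<2\bar\tau,
\]
where $\bar\tau:=K+\gamma^{-1}\sum_{j>K}\lambda_j$.

\begin{lemma}\label{lem:candidate}
Let $\Sigma\in\cC(\lambda)$, $\gamma_0\ge\|\Sigma\|$ and $n_0\ge8N$. The candidate of an admissible tuple is within $259\eps$ of $\Sigma$, except with probability at most $0.01+L^{O(1)}\sqrt{N/n_0}$.
\end{lemma}

The selection step loses only a constant factor in the error.

\section{Lower bound for compressive covariance estimation}\label{sec:lb}

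Call a learner \emph{accurate} if it satisfies the hypothesis of Theorem~\ref{thm:lb}, with $c_0$ a sufficiently small constant. The theorem follows from three bounds, each involving at most two eigenvalue scales.

\begin{proposition}\label{prop:lb}
Let $i\le k$ and $i\le j\le d$. Every accurate learner satisfies:
\begin{enumerate}[label=(\alph*)]
\item $n\gtrsim kd/m$;
\item $n\gtrsim j\,\omega_j\lambda_j\,\omega_i\lambda_i/\eps^2$;
\item $n\gtrsim\frac{jd}m\min\{\omega_j,\ \omega_i\lambda_i\lambda_j/\eps^2\}$, provided that $j\ge12800m$.
\end{enumerate}
\end{proposition}

\subsection{Hard instance and referee construction}\label{sec:game}

Suppose that $j\ge2$. Put $q:=\lfloor j/2\rfloor\ge j/3$ and $p:=\min\{i,q\}\ge i/3$, and let $q\le D\le d/2$. Given $X\in\R^{D\times p}$ and $Z\in\R^{D\times q}$, a sample is
\begin{equation}\label{eq:instance}
 x=\big(\sqrt{\lambda_i/3}\,g,\ \ \alpha Xg+\beta Zh,\ \ 0\big)\in\R^p\times\R^D\times\R^{d-p-D},
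 \qquad \alpha^2:=\frac{\eps^2}{100\lambda_iD},\quad \beta^2:=\frac{\lambda_j}{100D},
\end{equation}
where $g\sim\cN(0,I_p)$ and $h\sim\cN(0,I_q)$ are fresh and independent. The \emph{signal} $X$ is a Gaussian matrix, drawn once. The \emph{nuisance} $Z$ depends on the part of the proposition:
\begin{enumerate}[label=(\alph*)]
\item $Z=0$, with $i=k$, $j=d$ and $D=q$;
\item $Z=\sqrt q\,I_q$, with $D=q$;
\item $Z$ is an independent Gaussian matrix, drawn once, with $D=\lfloor d/2\rfloor$.
\end{enumerate}
For a measurement matrix, we write $A'\in\R^{p\times m}$ and $A''\in\R^{D\times m}$ for its first two blocks of rows.

We give the learner more than it asks for. Let $U\subseteq\R^p$ and $V\subseteq\R^q$ be subspaces of dimension at most $m$, and let $Q\in\R^{D\times m'}$ have $m'\le m$ orthonormal columns. The \emph{enriched observation} for $(U,V,Q)$ is
\begin{equation}\label{eq:enriched}
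 \big(P_Ug,\ \ P_Vh,\ \ Q^\top(\alpha Xg+\beta Zh)\big).
\end{equation}

In case (c), where $q\ge6400m$, a referee maintains a subspace $W\subseteq\R^D$, initially $\{0\}$. The matrices $P_WX$ and $P_WZ$ are public. The \emph{history} consists of the learner's seed and everything the referee has announced. After the learner chooses its measurement matrix, the referee proceeds as follows.

\paragraph{Test stage.}
Let $U:=\range(\sqrt{\lambda_i/3}\,A'+\alpha X^\top P_WA'')$. Choose an $m$-dimensional subspace $V\supseteq\range(Z^\top P_WA'')$. Choose $Q$ with $m$ orthonormal columns in $W^\perp$ such that $\range(Q)\supseteq\range(P_{W^\perp}A'')$. These choices are made as functions of the history. For unit vectors $w\in\range(Q)$, put
\[
 \phi_w:=\Big|\,\|P_{V^\perp}Z^\top w\|-\sqrt{q-m}\,\Big|,\qquad
 \phi:=\max_w\phi_w,\qquad
 \theta:=\frac\pi2\min\Big\{1,\Big(\frac{4\phi}{\sqrt q}-1\Big)_+\Big\}.
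\]
The referee announces an \emph{alarm} with probability $\sin^2\theta$.

\paragraph{Observation stage.}
If there is no alarm, the referee announces the enriched observation of this round's sample, and the round ends. The learner's measurement equals
\[
 \big(\sqrt{\lambda_i/3}\,A'+\alpha X^\top P_WA''\big)^\top g+\beta\big(Z^\top P_WA''\big)^\top h+\big(P_{W^\perp}A''\big)^\top(\alpha Xg+\beta Zh),
\]
so it is determined by the history.

\paragraph{Disclosure stage.}
If there is an alarm, the referee takes a $\frac1{10}$-net of the unit sphere of $\range(Q)$, determined by $Q$ and of size at most $21^m$. It selects a point $w$ of the net with probability proportional to $\exp(\sqrt q\,\phi_w/40)$, as in the exponential mechanism \cite{MT07}. It announces $w$, discloses $X^\top w$ and $Z^\top w$, and adds $w$ to $W$. If now $\dim W=\lfloor D/2\rfloor$, the game is \emph{aborted}. Otherwise the referee returns to the test stage with the same measurement matrix.

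\medskip
We always have $\dim W^\perp\ge D/2\ge m$, so the game is well defined. The learner ignores the extra announcements. Its run is therefore unchanged unless the game is aborted.

\subsection{Proof sketch of Theorem~\ref{thm:lb}}

\paragraph{Bounding the information per sample.}
After a passed test, the nuisance contributes variance $\gtrsim\beta^2q$ in every direction of $\range(Q)$. This bounds the Fisher information of the observation. In particular, its trace with respect to $Z$ is $O(m^2/q)$.

\paragraph{From information to the number of alarms.}
An alarm exhibits a new direction $w$ for which $Z^\top w$ is far from standard Gaussian. That requires Fisher information of order $q$ along $w$, and the disclosure removes this amount from the undisclosed subspace. The referee's own decisions put back only a small fraction of it. The expected number of alarms is therefore $O(nm^2/q^2)$.

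\paragraph{From few alarms to estimation error.}
If the game is not aborted, half of $X$ is never disclosed. When little information about $X$ has been collected, the posterior of this half is too spread out for any estimate to be close. Appendix~\ref{app:lb} gives the full proof.

\section{Conclusion and perspectives}

The quantity \eqref{eq:N} extends the classical formula $\|\Sigma\|\tr(\Sigma)/\eps^2$ to adaptively compressed samples, and one algorithm attains it on all spectra. Three questions remain.

\paragraph{Removing the additive term.}
Theorem~\ref{thm:lb} does not capture the terms of $N_2$ with $k<j\lesssim m$, which sum to $O(d)$. In that range a single measurement matrix always contains directions free of the nuisance, so a different argument is needed.

\paragraph{Reducing the logarithmic factors.}
We have not optimized the power of $L$. Much of it comes from the parameter grid and from Markov's inequality. We also do not know how many rounds of adaptivity are necessary.

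\paragraph{Other losses and distributions.}
Theorem~\ref{thm:ub} gives eigenspace estimates through perturbation bounds, but we do not claim that they are optimal. It would be useful to have an analogue of \eqref{eq:N} for eigenspaces with small gaps, and for heavy-tailed data.

\appendix

\section{Proof of the upper bound}\label{app:ub}

Each batch is independent of the earlier ones. We apply Lemmas~\ref{lem:cross} and~\ref{lem:coarse} conditionally on the past without further comment.

\subsection{Proof of Lemma~\ref{lem:cross}}

For a fixed vector $\xi$ and a Gaussian matrix $\Omega$ with $m$ columns, Wick's formula gives
\[
 \E[\Omega\Omega^\top\xi\xi^\top\Omega\Omega^\top]=m(m+1)\xi\xi^\top+m\|\xi\|^2I .
\]
Apply this to $\xi=(u/\sqrt{t_u},v/\sqrt{t_v})$, which satisfies $\E\|\xi\|^2\le2$. The off-diagonal block shows that $\frac m{m+1}\hat u\hat v^\top$ is unbiased for $\E[uv^\top]$. The diagonal blocks show that
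\[
 \E[\hat u\hat u^\top]\preceq2\Cov(u)+\frac{2t_u}mI,\qquad \E[\hat v\hat v^\top]\preceq2\Cov(v)+\frac{2t_v}mI .
\]
Hence $\E\langle e,P\hat u\rangle^2\le2\sigma_u^2$ for unit $e$, and $\E\|P\hat u\|^2\le2\rho_u^2$. The analogous bounds hold for $\hat v$.

The coordinates of $\hat u$ and $\hat v$ are polynomials of degree three in independent standard Gaussians. Let $F:=P\hat u\hat v^\top$. By Cauchy--Schwarz and Fact~\ref{fact:hyper}, for unit $e$,
\[
 e^\top\E[FF^\top]e=\E\big[\langle e,P\hat u\rangle^2\|\hat v\|^2\big]\lesssim\sigma_u^2\rho_v^2 .
\]
In the same way, $\|\E[F^\top F]\|\lesssim\sigma_v^2\rho_u^2$ and $(\E\|F\|^a)^{1/a}\lesssim a^3\rho_u\rho_v$ for $a\ge2$. Taking $a=2+\log n_0$, the $n_0$ independent copies of $F$ satisfy
\[
 \big(\E\max_t\|F_t-\E F\|^2\big)^{1/2}\le2n_0^{1/a}(\E\|F\|^a)^{1/a}\lesssim L^3\rho_u\rho_v .
\]
Centering can only decrease the two second-moment matrices. Fact~\ref{fact:tropp} now gives the claim.\qed

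\subsection{Proof of Lemma~\ref{lem:coarse}}

If $\tau\le m$, apply Lemma~\ref{lem:cross} with $P=I$. Both values of $\sigma^2$ are at most $2$, and both values of $\rho^2$ are at most $2\tau d/m$. Markov's inequality gives the claim. From now on let $\tau>m$, so that $n_0\ge d$. Put $\eta:=1/32$, and let $P$ be the spectral projector of $B$ for the eigenvalues larger than $\eta$. Its rank is at most $r$.

\paragraph{The random start.}
Write $b:=Rr\ge16r$ and $\kappa:=\frac18\sqrt{r/d}$. Apply Fact~\ref{fact:sv} with deviation $\sqrt b/4$. Except with probability $2e^{-b/32}\le2e^{-4L}$, the first $\rank(P)$ singular values of $PG$ are at least $\sqrt b/2$, and $\|G\|\le\sqrt d+2\sqrt b$. On this event, the matrix $T:=G(PG)^+$, where $+$ denotes the pseudoinverse, satisfies
\[
 \range(T)\subseteq E_0,\qquad PT=P,\qquad \|T\|\le2\sqrt{d/r}+4\le1/\kappa .
\]
The last inequality uses $r\le2d$.

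\paragraph{The noise.}
Let $\Xi_l:=(Y_l-BQ_l)Q_l^\top$ and $q:=\dim E_l\le\min\{d,(R+1)Rr\}$. Apply Lemma~\ref{lem:cross} with a projector $P'\in\{I,P\}$ of rank $r'$. We have
\[
 \sigma_u^2\le2\tau/m,\qquad \rho_u^2\le2r'\tau/m,\qquad \sigma_v^2\le1+q/m,\qquad \rho_v^2\le q(1+q/m).
\]
Since $n_0\ge q$, this gives $\E\|P'\Xi_l\|\le L^{O(1)}\sqrt{\omega_r\tau(r'+r)/(mn_0)}$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:noise}
 \|\Xi_l\|\le2^{-13}\quad\text{and}\quad\|P\Xi_l\|\le2^{-13}\kappa\qquad\text{for all }l\le R,
\end{equation}
except with probability $L^{O(1)}\sqrt{\omega_r\tau d/(mn_0)}$. We assume both events from now on.

\paragraph{Contraction.}
Let the columns of $V$ be an orthonormal set of eigenvectors of $B$ for all eigenvalues that are at least $2\eta$, so that $BV=V\Lambda$ with $\Lambda$ diagonal. If there are none, then $\|B\|\le2\eta$ and \eqref{eq:capture} below is immediate. Otherwise $PV=V$ and $\|\Lambda^{-1}\|\le16$. We construct matrices $H_l$ such that
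\[
 PH_l=0\qquad\text{and}\qquad\range(V+H_l)\subseteq E_l .
\]
Start with $H_0:=(I-P)TV=TV-V$, which has norm at most $1/\kappa$. Given $H_l$, put $J_l:=V+H_l$ and
\[
 H_{l+1}:=(BH_l+\Xi_lJ_l-TP\Xi_lJ_l)\Lambda^{-1}.
\]
Then $PH_{l+1}=0$, because $PB=BP$ and $PT=P$. Since $Q_lQ_l^\top J_l=J_l$, we also have
\[
 V+H_{l+1}=(Y_lQ_l^\top J_l-TP\Xi_lJ_l)\Lambda^{-1},
\]
and the range of this matrix lies in $E_{l+1}$. Using $\|BH_l\|\le\eta\|H_l\|$ and \eqref{eq:noise},
\[
 \|H_{l+1}\|\le\tfrac12\|H_l\|+2^{-8}(1+\|H_l\|)\le\tfrac34\|H_l\|+2^{-8}.
\]
Thus $\|H_R\|\le(3/4)^R\cdot8\sqrt d+2^{-6}\le\eta$, and so $\|(I-P_{E_R})V\|\le\eta$. As $\|B-V\Lambda V^\top\|\le2\eta$ and $\|\Lambda\|\le1$, we obtain
\begin{equation}\label{eq:capture}
 \|B(I-P_{E_R})\|\le3\eta .
\end{equation}
Finally, $Y_RQ_R^\top=BP_{E_R}+\Xi_R$ is within $4\eta=1/8$ of $B$, and so is its symmetric part.\qed

\subsection{Proof of Lemma~\ref{lem:candidate}}

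\paragraph{Relations between the parameters.}
We have $s\lambda_k\ge\omega_k\lambda_k^2/\eps^2\ge\omega_k$. Hence $K$ is well defined and $K\ge k$. By monotonicity, $\omega_j\le s\lambda_j$ holds exactly for $j\le K$. If $K>k$, then $\omega_K/s\le\lambda_K<\eps$. If $K=k$, then $\omega_K/s\le\eps^2/\lambda_k\le\eps$. Together with $\omega_{K+1}\le2\omega_K$, this gives
\begin{equation}\label{eq:K}
 \omega_K/s\le\min\{\lambda_K,\eps\},\qquad \lambda_j\le2\omega_K/s\quad\text{for }j>K .
\end{equation}
Since $\omega_l+\omega_{j+1-l}\ge\omega_j$, we have $\sum_{l\le j}\omega_l\ge j\omega_j/2$. Therefore
\begin{equation}\label{eq:budget}
 sj\omega_j\lambda_j\le2N\ \ \text{for all }j,\qquad
 \frac dm\Big(K\omega_K+s\sum_{j>K}\lambda_j\Big)\le2N,\qquad
 K\le N,\qquad \frac{\lambda_1^2}{\eps^2}\le s\lambda_1\le N .
\end{equation}
For an admissible tuple it follows that
\begin{equation}\label{eq:adm}
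 \gamma\le128\min\{\lambda_K,\eps\},\qquad \lambda_j\le\gamma/32\quad\text{for }j>K,\qquad \omega_K\tau d/m\le4N .
\end{equation}

\paragraph{The preconditioner.}
We show by induction that
\begin{equation}\label{eq:inv}
 \Sigma+\gamma_iI\preceq M_i\preceq2(\Sigma+\gamma_iI).
\end{equation}
This holds for $i=0$ because $\gamma_0\ge\|\Sigma\|$. Assume it for some $i$ with $\gamma_i\ge\gamma$, and let $B_i:=M_i^{-1/2}\Sigma M_i^{-1/2}$. From $M_i\succeq\Sigma$ and $M_i\succeq\gamma I$ we get $\lambda_j(B_i)\le\min\{1,\lambda_j/\gamma\}$. So $\tr B_i\le\bar\tau\le\tau$, and by \eqref{eq:adm} at most $K\le2K_0$ eigenvalues of $B_i$ exceed $1/32$.

Since $\omega_{2K_0}\tau d/m\le8N$, Lemma~\ref{lem:coarse} gives $\|\widehat B_i-B_i\|\le1/8$, except with probability $2e^{-4L}+L^{O(1)}\sqrt{N/n_0}$. On that event, \eqref{eq:update} yields
\[
 \Sigma+\gamma_{i+1}I\preceq M_{i+1}\preceq\Sigma+\gamma_{i+1}I+\tfrac14M_i\preceq2(\Sigma+\gamma_{i+1}I).
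\]
There are at most $2L$ steps, and $4Le^{-4L}\le0.01$.

Assume that all steps succeed. Then $\Sigma\preceq M$, $\tr(M^{-1}\Sigma)\le\tau$ and $\mu_j\le2(\lambda_j+\gamma)$. By \eqref{eq:adm},
\begin{equation}\label{eq:mu}
 \mu_j\le258\lambda_j\ \ (j\le K),\qquad \mu_j\le258\eps\ \ (j>k),\qquad \mu_j\le3\gamma\ \ (j>K).
\end{equation}

\paragraph{The blocks set to zero.}
These blocks together form the compression of $\Sigma$ to the coordinates with index at least $2k_0>k$. Its norm is at most $258\eps$, by $\Sigma\preceq M$ and \eqref{eq:mu}.

\paragraph{The estimated blocks.}
Write $\sigma_j,\rho_j$ for the quantities of Lemma~\ref{lem:cross} attached to layer $j$, with $P=I$. A finite layer $j$ has dimension at most $j$, and its covariance has norm at most $\mu_j$. So $t_j$ is a valid trace bound, and
\[
 \sigma_j^2\lesssim\omega_j\lambda_j,\qquad \rho_j^2\lesssim j\omega_j\lambda_j .
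\]
The projector onto layer $\infty$ is at most $3\gamma M^{-1}$ in the semidefinite order. Hence $\E\|x^{(\infty)}\|^2\le3\gamma\tau=t_\infty$, and
\[
 \sigma_\infty^2\lesssim\gamma(1+\tau/m),\qquad \rho_\infty^2\lesssim\gamma\tau d/m .
\]

Fix an estimated block $(i,j)$. Since $i\le k$, the definition of $s$ gives $\sigma_i^2\lesssim s\eps^2$ and $\rho_i^2\lesssim is\eps^2$. We claim that $\rho_j^2+i\sigma_j^2\lesssim N/s$. For finite $j\ge i$ this follows from \eqref{eq:budget}. For $j=\infty$ we use $i\le\min\{\tau,d\}$ and \eqref{eq:adm}:
\[
 \rho_\infty^2+i\sigma_\infty^2\lesssim\frac{\gamma\tau d}m\lesssim\frac{\omega_K\tau d}{sm}\lesssim\frac Ns .
\]
Consequently $\sigma_i\rho_j+\sigma_j\rho_i\lesssim\eps\sqrt N$ and $\rho_i\rho_j\lesssim\eps\sqrt{iN}\le\eps N$. By Lemma~\ref{lem:cross}, the expected error of the block is $O(L^4\eps\sqrt{N/n_0})$. There are $O(L^2)$ blocks. By Markov's inequality their errors sum to at most $\eps$, except with probability $L^{O(1)}\sqrt{N/n_0}$.\qed

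\subsection{Proof of Theorem~\ref{thm:ub}}

The case $\Sigma=0$ is trivial, so assume $\Sigma\ne0$. For $w\sim\cN(0,I)$, the variable $\langle w,x\rangle^2$ has mean $\tr\Sigma$ and second moment $3\E\|x\|^4\le9(\tr\Sigma)^2$. By Chebyshev's inequality, $64\tr\Sigma\le\gamma_0\le192\tr\Sigma$ except with probability $32/n_0$. Assume this event.

If $\gamma_0<64\omega_K/s$, then $\|\Sigma\|\le\eps$ by \eqref{eq:K}, and the zero candidate has error at most $\eps$. Otherwise some $\gamma=2^{-i}\gamma_0$ with $i\ge0$ lies in the admissible range. It satisfies $\gamma_0/\gamma\le3d\lambda_1s\le3dn$ by \eqref{eq:budget}, and $1\le\bar\tau\le d$ by \eqref{eq:K}. The grid therefore contains an admissible tuple. In either case, outside the failure event of Lemma~\ref{lem:candidate}, some candidate $S^\star$ has error at most $259\eps$.

Each $\hat v_w$ is within $\eps$ of $w^\top\Sigma w$, except with probability $2\lambda_1^2/(n_0\eps^2)\le2N/n_0$. Suppose that this holds for all $O(L^8)$ vectors $w$. Then the selection criterion is at most $260\eps$ at $S^\star$, and hence also at the output $\widehat\Sigma$. Evaluating it on the vector attached to this pair gives $\|\widehat\Sigma-S^\star\|\le520\eps$. So $\|\widehat\Sigma-\Sigma\|\le779\eps$.

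The total failure probability is at most $0.01+L^{O(1)}\sqrt{N/n_0}$. This is below $1/10$ when $n\ge NL^C$ with $C$ large enough.\qed

\section{Proof of the lower bound}\label{app:lb}

\subsection{Supporting lemmas}

For a law $\nu$ on a Euclidean space, $\KL(\nu)$ denotes its relative entropy with respect to the standard Gaussian. On an affine subspace, the standard Gaussian is centered at the point closest to the origin.

\begin{lemma}[Small balls]\label{lem:ball}
Let $\nu$ be a law on $\R^M$ with $M\ge1$. Every ball of radius at most $e^{-51}\sqrt M$ has $\nu$-measure at most $(\KL(\nu)+1)/(50M)$.
\end{lemma}

\begin{proof}
The unit ball has volume at most $(2\pi e/M)^{M/2}$, and the Gaussian density is at most $(2\pi)^{-M/2}$. So the given ball $\mathcal B$ has Gaussian measure at most $e^{-50M}$. Data processing gives $\KL(\nu)\ge50M\,\nu(\mathcal B)-\log2$.
\end{proof}

\begin{lemma}[Reduction]\label{lem:reduce}
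Consider any of the three versions of \eqref{eq:instance}. Suppose that there is a $\sigma$-field $\mathcal F$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The learner's output equals an $\mathcal F$-measurable matrix with probability at least $9/10$.
\item The law $\nu$ of $X$ given $\mathcal F$ is supported on an affine subspace of dimension at least $pD/2$, and, relative to that subspace, $\E\KL(\nu)\le pD/2$.
\end{enumerate}
Then the learner is not accurate.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:sv}, both $\|X\|$ and $\|Z\|$ are at most $5\sqrt D$ with probability at least $1-2e^{-9/2}>0.97$. On this event $\Sigma$ is a sum of two positive semidefinite matrices. The first has rank at most $p$ and norm at most $\lambda_i/3+\eps^2/(4\lambda_i)\le7\lambda_i/12$. The second has rank at most $q$ and norm at most $\lambda_j/4$. By Weyl's inequalities, the first $p$ eigenvalues of $\Sigma$ are at most $\lambda_i$, the next $q$ are at most $\lambda_j$, and the others vanish. Since $p\le i$ and $p+q\le j$, we have $\Sigma\in\cC(\lambda)$.

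The $(2,1)$ block of $\Sigma$ is $\eps X/\sqrt{300D}$. An accurate learner would therefore give an $\mathcal F$-measurable $\widehat X$ such that
\[
 \|\widehat X-X\|_F\le\sqrt p\,\|\widehat X-X\|\le18c_0\sqrt{pD}
\]
with probability at least $0.97\cdot\frac23-0.1>\frac12$. For small $c_0$, Lemma~\ref{lem:ball} bounds the same probability by $\E\KL(\nu)/(25pD)+1/50\le1/25$. This is a contradiction.
\end{proof}

\begin{lemma}[Information in one observation]\label{lem:fisher}
Fix $(U,V,Q)$ as in \eqref{eq:enriched}. Fix $(X,Z)$ such that $\|P_{V^\perp}Z^\top w\|\ge\sqrt q/3$ for all unit $w\in\range(Q)$. Let $\Delta^X$ and $\Delta^Z$ be the gradients in $X$ and $Z$ of the log-likelihood of the enriched observation. Both have mean zero, and
\[
 \E\|\Delta^X\|_F^2\le\frac{27\eps^2m'\min\{m,p\}}{\lambda_i\lambda_jq},\qquad
 \E\|\Delta^Z\|_F^2\le\frac{27m^2}q .
\]
\end{lemma}

\begin{proof}
The law of $(P_Ug,P_Vh)$ does not depend on $(X,Z)$. Given this pair, the third component is Gaussian with mean $\mu=Q^\top(\alpha XP_Ug+\beta ZP_Vh)$ and covariance
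\[
 \Psi=T_1T_1^\top+T_2T_2^\top,\qquad T_1:=\alpha Q^\top XP_{U^\perp},\quad T_2:=\beta Q^\top ZP_{V^\perp}.
\]
By assumption $\Psi\succeq(\beta^2q/9)I$. The model is thus a smooth nondegenerate Gaussian family near $(X,Z)$, and its score has mean zero.

The Fisher information of such a family in a given direction is $\dot\mu^\top\Psi^{-1}\dot\mu+\frac12\|\Psi^{-1/2}\dot\Psi\Psi^{-1/2}\|_F^2$. In a direction $\dot X$ this is at most
\[
 \alpha^2\|\Psi^{-1/2}Q^\top\dot XP_Ug\|^2+2\alpha^2\|\Psi^{-1/2}Q^\top\dot XT_1^\top\Psi^{-1/2}\|_F^2 .
\]
Sum over the matrix units $\dot X$ and average over $g$. The matrix $\Psi^{-1/2}T_1$ is a contraction of rank at most $\min\{m,p\}$, so
\[
 \E\|\Delta^X\|_F^2\le\alpha^2\tr(\Psi^{-1})\big(\dim U+2\|\Psi^{-1/2}T_1\|_F^2\big)\le3\alpha^2\min\{m,p\}\tr(\Psi^{-1}).
\]
The same computation gives $\E\|\Delta^Z\|_F^2\le3\beta^2m\tr(\Psi^{-1})$. It remains to substitute $\tr(\Psi^{-1})\le9m'/(\beta^2q)$ and $\alpha^2/\beta^2=\eps^2/(\lambda_i\lambda_j)$.
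\end{proof}

\subsection{Known nuisance: parts (a) and (b) of Proposition~\ref{prop:lb}}

\paragraph{The scalar case.}
An accurate learner distinguishes $\Sigma=\lambda_1e_1e_1^\top$ from $\Sigma=(\lambda_1-\eps/2)e_1e_1^\top$ with probability at least $2/3$. The relative entropy between the laws of one uncompressed sample is $O(\eps^2/\lambda_1^2)$. Pinsker's inequality gives $n\gtrsim\lambda_1^2/\eps^2$. This proves (b) for $j=1$ and (a) for $d=1$.

\paragraph{Part (a).}
Use version (a) of \eqref{eq:instance}. Let $\mathcal F$ be generated by the seed and by the pairs $(g,A''^\top Xg)$ from all rounds. These determine the learner's observations. Each round reveals at most $m$ linear functionals of $X$, chosen from the past and from the independent vector $g$. By induction, the law of $X$ given $\mathcal F$ is the standard Gaussian on an affine subspace of dimension at least $pD-nm$. Lemma~\ref{lem:reduce} forces $nm>pD/2\gtrsim kd$.

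\paragraph{Part (b).}
Use version (b) of \eqref{eq:instance}. In each round take $U=\range(A')$ and $V=\{0\}$, and let $Q$ have $m'=\min\{m,q\}$ columns whose span contains $\range(A'')$. Let $\mathcal F$ be generated by the seed and the enriched observations. Lemma~\ref{lem:fisher} applies in every round.

The posterior density of $X$ with respect to the prior is proportional to the likelihood, which is smooth and positive. The gradient of the log-likelihood is a sum of $n$ martingale differences. So Fact~\ref{fact:lsi} gives
\[
 2\,\E\KL(\nu)\le n\cdot\frac{27\eps^2\min\{m,q\}\min\{m,p\}}{\lambda_i\lambda_jq}.
\]
By Lemma~\ref{lem:reduce}, the right-hand side must exceed $pq$. Since $p/\min\{m,p\}\gtrsim\omega_i$ and $q/\min\{m,q\}\gtrsim\omega_j$, this proves (b).

\subsection{Hidden nuisance: part (c) of Proposition~\ref{prop:lb}}

Consider the game of Section~\ref{sec:game}, and let $J\le D/2$ be the number of alarms. We call tests, selections of a net point, and enriched observations \emph{noisy steps}. There are at most $n+J$ tests, $J$ selections and $n$ observations.

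\paragraph{Step 1: The posterior.}
Each noisy step has a likelihood, namely the probability or density of its outcome as a function of $(X,Z)$, with $U,V,Q$ held at their realized values. It depends on $(X,Z)$ only through $(Q^\top X,Q^\top Z)$. Let $\ell$ be the product of the likelihoods so far. We claim that at every stage:
\begin{quote}
given the history, the pair $(P_{W^\perp}X,P_{W^\perp}Z)$ has density proportional to $\ell$ with respect to the standard Gaussian, with $(P_WX,P_WZ)$ held at its disclosed value.
\end{quote}
This follows by induction. For a noisy step it is Bayes' rule. At a disclosure, the unit vector $w\in W^\perp$ is already part of the history. The Gaussian measure is a product over $w$ and its orthogonal complement in $W^\perp$, so conditioning on $(X^\top w,Z^\top w)$ fixes those arguments of the density.

The function $\sqrt\ell$ is locally Lipschitz. To see this, note that $\phi_w$ and $\phi$ are $1$-Lipschitz in $Z$ for the Frobenius norm. This covers the factors $\sin\theta$ and $\cos\theta$, and the square roots of the selection probabilities. An observation always comes with the factor $\cos\theta$ of the preceding test, which vanishes unless $\phi<\sqrt q/2$. On the closed set $\{\phi\le\sqrt q/2\}$ we have
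\begin{equation}\label{eq:pass}
 \|P_{V^\perp}Z^\top w\|\ge\sqrt{q-m}-\sqrt q/2\ge\sqrt q/3\qquad\text{for all unit }w\in\range(Q).
\end{equation}
The density of the observation is therefore smooth and positive on a neighborhood of that set. The product of its square root with $\cos\theta$, extended by zero, is locally Lipschitz.

\paragraph{Step 2: The information budget.}
Just before a noisy step, $(Q^\top X,Q^\top Z)$ has an absolutely continuous conditional law. By Rademacher's theorem, $\theta$ and the finitely many $\phi_w$ of the net are almost surely differentiable at the true $Z$. So the log-likelihood of the step almost surely has a gradient $(\Delta^X,\Delta^Z)$ at the true $(X,Z)$. Given $(X,Z)$ and the earlier history, this gradient has mean zero. Its conditional second moments are bounded as follows.
\begin{itemize}
\item For a test, $\Delta^X=0$ and $\E\|\Delta^Z\|_F^2\le4\|\nabla\theta\|_F^2\le16\pi^2/q\le160/q$.
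\item For a selection, $\Delta^X=0$, and $\Delta^Z$ is $\frac{\sqrt q}{40}\nabla\phi_w$ minus its mean. Hence $\E\|\Delta^Z\|_F^2\le q/1600$.
\item For an observation, \eqref{eq:pass} holds almost surely, and Lemma~\ref{lem:fisher} applies with $m'=m$.
\end{itemize}

Let $(S^X,S^Z)=\nabla\log\ell$ be the running sum of these gradients. Consider the potential $\|P_{W^\perp}S^Z\|_F^2$, which starts at zero. A noisy step increases its expectation by at most $\E\|\Delta^Z\|_F^2$, because the cross term has mean zero. A disclosure along $w$ decreases it by exactly $\|w^\top S^Z\|^2$. The potential is nonnegative and the number of steps is bounded, so
\begin{equation}\label{eq:account}
 \E\sum_{\text{disclosures}}\|w^\top S^Z\|^2\le\frac{160}q(n+\E J)+\frac q{1600}\E J+\frac{27m^2}qn .
\end{equation}
Here each summand is evaluated at the time of its disclosure. The same argument for $X$ shows that, at the end of the game,
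\begin{equation}\label{eq:accountX}
 \E\|P_{W^\perp}S^X\|_F^2\le n\cdot\frac{27\eps^2m\min\{m,p\}}{\lambda_i\lambda_jq}.
\end{equation}

\paragraph{Step 3: Few alarms occur.}
We bound $\phi_w$ at the selected point from below and from above.

First condition on $(X,Z)$ and on the history up to an alarm. Almost surely $\phi>\sqrt q/4$. Since $\|P_{V^\perp}Z^\top Q\|\le\sqrt q+\phi$, some net point has
\[
 \phi_w\ge\phi-\tfrac1{10}(\sqrt q+\phi)\ge\sqrt q/8 .
\]
If a point is drawn from a set of size $H$ with probability proportional to $e^{a\phi_w}$, then $\E\phi_w\ge\max_w\phi_w-(\log H)/a$. Here $a=\sqrt q/40$ and $\log H\le4m\le q/1600$. So the selected point has $\E\phi_w\ge\sqrt q/10$, and by Jensen's inequality
\begin{equation}\label{eq:low}
 \E\sum_{\text{disclosures}}\phi_w^2\ge\frac q{100}\E J .
\end{equation}

Next condition on the history up to and including the selection of $w$, and also on $X$ and $(I-ww^\top)Z$. By Step 1, the remaining vector $Z^\top w\in\R^q$ has density proportional to $\ell$ with respect to the standard Gaussian. Its relative Fisher information is the conditional expectation of $\|w^\top S^Z\|^2$. The variable $\phi_w$ is a $1$-Lipschitz function of $Z^\top w$. Under the standard Gaussian, its second moment is at most $\mathrm{Var}(\chi^2_{q-m})/(q-m)=2$. Coupling the two laws optimally and using Fact~\ref{fact:lsi}, we get
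\begin{equation}\label{eq:up}
 \E\sum_{\text{disclosures}}\phi_w^2\le4\,\E J+2\,\E\sum_{\text{disclosures}}\|w^\top S^Z\|^2 .
\end{equation}

Combining \eqref{eq:account}, \eqref{eq:low} and \eqref{eq:up}, and using $q\ge6400$,
\[
 \frac q{100}\E J\le\Big(4+\frac{320}q+\frac q{800}\Big)\E J+\frac{374m^2}qn\le\frac q{400}\E J+\frac{374m^2}qn .
\]
Hence $\E J\le5\cdot10^4\,nm^2/q^2$.

\paragraph{Step 4: Conclusion.}
Suppose that, for a small universal constant $c'$,
\[
 n\le c'\min\Big\{\frac{q^2D}{m^2},\ \frac{qD}m\cdot\frac p{\min\{m,p\}}\cdot\frac{\lambda_i\lambda_j}{\eps^2}\Big\}.
\]
By Step 3 and Markov's inequality, the game is aborted with probability at most $1/10$. Let $\mathcal F$ be generated by $Z$ and the final history. Then condition (i) of Lemma~\ref{lem:reduce} holds.

By Step 1, the law $\nu$ of $X$ given $\mathcal F$ has density proportional to $\ell$ on an affine subspace of dimension $p\dim W^\perp\ge pD/2$. By Fact~\ref{fact:lsi} and \eqref{eq:accountX},
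\[
 \E\KL(\nu)\le\tfrac12\E\|P_{W^\perp}S^X\|_F^2\le pD/2 .
\]
So condition (ii) holds too, and the learner is not accurate. Since $D\gtrsim d$, $q\gtrsim j$, $q/m\gtrsim\omega_j$ and $p/\min\{m,p\}\gtrsim\omega_i$, this proves (c).\qed

\subsection{Completing the proof of Theorem~\ref{thm:lb}}

The third inequality is Proposition~\ref{prop:lb}(a). For the other two, let $i\le k$ satisfy $s=\omega_i\lambda_i/\eps^2$.

For every $j$ we have $s\omega_j\lambda_j\lesssim n/j$. If $j\ge i$, this is part (b) for the pair $(i,j)$. If $j<i$, it follows from part (b) for the pair $(j,i)$. Summing over $j$ gives $N_1\lesssim n\log(ed)$.

For every $j\ge12800m$ we have $\frac dm\min\{\omega_j,s\lambda_j\}\lesssim n/j$. If $j\ge i$, this is part (c) for the pair $(i,j)$. If $j<i$, then $\lambda_j\ge\eps$, and part (c) for the pair $(j,j)$ gives $n\gtrsim j\omega_jd/m$. Each of the $O(m)$ remaining terms of $N_2$ is $O(d/m)$. Hence $N_2\lesssim n\log(ed)+d$.\qed

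\subsection{Proof of Proposition~\ref{prop:na}}

Let $Z\in\R^{d\times(j-1)}$ and $z\in\R^d$ be independent and Gaussian, and put
\[
 \Sigma:=\frac{\lambda_jZZ^\top+\eps zz^\top}{100d}.
\]
As in Lemma~\ref{lem:reduce}, we have $\Sigma\in\cC(\lambda)$ with probability at least $0.97$. We may assume that each $A_t$ has $m$ orthonormal columns. The design is independent of $(Z,z)$.

Condition on $Z$ and the seed. The relative entropy between the law of observation $t$ given $z$ and its law when $z=0$ is $\frac12(\varrho-\log(1+\varrho))\le\varrho^2/4$, where
\[
 \varrho:=\frac\eps{\lambda_j}\,z^\top A_t(A_t^\top ZZ^\top A_t)^{-1}A_t^\top z .
\]
Averaged over $(Z,z)$, the variable $\lambda_j\varrho/\eps$ has Hotelling's law, that of a ratio $\chi^2_m/\chi^2_{j-m}$ of independent chi-squared variables. For $j\ge10m$, its second moment is
\[
 \frac{m(m+2)}{(j-m-2)(j-m-4)}\le\frac{12m^2}{j^2}.
\]
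Let $\nu$ be the law of $z$ given $Z$, the seed and the observations. Then $\E\KL(\nu)$ is the conditional mutual information between $z$ and the observations, so it is at most $3nm^2\eps^2/(j\lambda_j)^2$. Suppose that this bound is at most $d$.

If an estimate is within $c_0\eps$ of the covariances associated with both $z$ and $z'$, then
\[
 \tfrac12\|z-z'\|\,\|z+z'\|\le\|zz^\top-z'z'^\top\|\le200c_0d .
\]
So the vectors $z$ on which a given estimate succeeds lie in two balls of radius $20\sqrt{c_0d}$. For small $c_0$, Lemma~\ref{lem:ball} bounds the success probability by $2(d+1)/(50d)\le0.08$. An accurate learner therefore needs $n>d(j\lambda_j)^2/(3m^2\eps^2)$.\qed

\section{Concentration and functional inequalities}

We use the following published results.

\begin{fact}[Gaussian singular values \cite{DS01}]\label{fact:sv}
Let $G$ be an $a\times b$ Gaussian matrix with $a\le b$, and let $t\ge0$. Each of the events $\|G\|>\sqrt b+\sqrt a+t$ and $\sigma_a(G)<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$. Here $\sigma_a(G)$ is the $a$th largest singular value.
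\end{fact}

\begin{fact}[Hypercontractivity \cite{Jan97}]\label{fact:hyper}
Let $Y$ be a random vector whose coordinates are polynomials of degree at most three in independent standard Gaussians. Then $(\E\|Y\|^a)^{1/a}\le a^{3/2}(\E\|Y\|^2)^{1/2}$ for all $a\ge2$.
\end{fact}

The vector form follows from the scalar form by applying Minkowski's inequality in $L^{a/2}$ to $\sum_lY_l^2$.

\begin{fact}[Sums of random matrices \cite{Tro16}]\label{fact:tropp}
Let $F=\sum_tF_t$ be a finite sum of independent centered $d_1\times d_2$ random matrices, and let $C_d:=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
\[
 (\E\|F\|^2)^{1/2}\le\sqrt{C_d\max\{\|\E FF^\top\|,\|\E F^\top F\|\}}+C_d\big(\E\max_t\|F_t\|^2\big)^{1/2}.
\]
\end{fact}

\begin{fact}[Transport and log-Sobolev inequalities \cite{Tal96,Gro75}]\label{fact:lsi}
Let $\nu$ have density $f$ with respect to the standard Gaussian on $\R^M$, and suppose that $\sqrt f$ is locally Lipschitz. With $W_2$ the quadratic Wasserstein distance,
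\[
 W_2^2\big(\nu,\cN(0,I)\big)\le2\KL(\nu)\le\E_\nu\|\nabla\log f\|^2 .
\]
The right-hand side is the relative Fisher information of $\nu$.
\end{fact}

\end{document}
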